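\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{\it Remark\/}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}
\begin{center}
{\LARGE Large Deviations Below the Bandwidth in Nonparametric Regression on Functional Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
This Note determines down to which level the large deviation rate of the noiseless functional Nadaraya-Watson estimator equals that of an empty window. The covariate is Gaussian, $h$ is the bandwidth, $F_x$ is the small ball function and $d=hF_x'(h)/F_x(h)$. In a Hilbert space, for every covariance and at every point, the worst rate over $1$-Lipschitz operators at level $\lambda h/\sqrt d$ is exactly $1-e^{-\lambda^2/2}$. A Banach space can be renormed so that the empty window rate holds at all levels $\lambda h$, for all Gaussian laws and points, if and only if it is superreflexive. The critical power of $d$ is then the reciprocal of its martingale cotype index. We also find the critical level for fractional Brownian motion in $L^p$, $1<p\le\infty$.}
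\vspace{3mm}\hrule

\section{Introduction}
Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$, where $Y$ is real and $X$ lies in a real separable Banach space $(\X,\|\cdot\|)$ of infinite dimension. Given a kernel $K$ and a bandwidth $h=h_n$, the operator $r(x)=\E(Y|X=x)$ is estimated by
\begin{equation}\label{NW}
\widehat r_n(x)=\frac{\sum_{i=1}^nY_iK(\|X_i-x\|/h)}{\sum_{i=1}^nK(\|X_i-x\|/h)};
\end{equation}
see Ferraty and Vieu (2006). Ferraty, Mas and Vieu (2007) describe its behavior by means of the functions
\[
F_x(h)=P(\|X-x\|\le h),\qquad \varphi(u)=\E\{r(X)-r(x)\mid\|X-x\|=u\}.
\]

Large deviations of (\ref{NW}) were considered by Cherfi (2009), under the assumptions $F_x(h)\sim\ell(x)\phi(h)$ and $\phi(uh)/\phi(h)\to\zeta_0(u)$. His computation replaces the response, inside an exponential moment, by its spherical mean $r(x)+\varphi(\|X-x\|)$. At level $\lambda$ and speed $n\phi(h)$, it leads to the exponent
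\begin{equation}\label{cherfi}
\inf_{t>0}\ \ell(x)\int_{[0,1]}\big(e^{-t\lambda K(u)}-1\big)\,{\rm d}\zeta_0(u).
\end{equation}
(We write it as it stands before an integration by parts, in which the boundary term is dropped.) For a positive kernel, (\ref{cherfi}) equals $-\ell(x)$, whatever $\lambda$ and $r$ are. This is the exponent of the event that the window $B(x,h)$ contains no observation.

With noisy responses the replacement is not legitimate. The correct rate, which depends on the noise, was obtained by Louani and Ould Maouloud (2011). Without noise and at a fixed level, the value $-\ell(x)$ is correct for a trivial reason: a Lipschitz operator varies by $O(h)$ in the window. We ask \emph{how far the level can be lowered before (\ref{cherfi}) fails}. This amounts to asking how accurately a Lipschitz operator can be replaced, near $x$, by a function of the distance to $x$.

In finite dimension the formula already fails at levels $\lambda h$. We show that for Gaussian curves it can survive far below the bandwidth, and that the geometry of the norm decides how far. The large deviation results just quoted concern fixed levels and do not reach these scales.

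The underlying problem is the concentration of a Gaussian measure conditioned on a small ball. General bounds for restricted measures, such as those of Bobkov, Nayar and Tetali (2015), deteriorate as the ball shrinks. The closest result is the inequality of Gromov and Milman (1987) for finite-dimensional uniformly convex balls. Our sufficient condition, Theorem \ref{thUC}, adapts the proof of that inequality by Arias-de-Reyna, Ball and Villa (1998). The main contributions are the sharp constant in Hilbert space (Theorem \ref{thH}) and the converse in Banach spaces (Theorem \ref{thC}). We know of no earlier version of either.

\section{Results}
The following conditions are in force throughout.
\begin{enumerate}
\item[(A.1)] $K$ is continuous and positive on $[0,1]$, and vanishes elsewhere.
\item[(A.2)] $X$ is centered Gaussian with support $\X$, and $x$ is a point of $\X$.
\item[(A.3)] $h\to0$ and $nF_x(h)\to\infty$.
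\end{enumerate}
Unless noise is mentioned, $Y=r(X)$. Let $\Lip$ be the class of $1$-Lipschitz real functions on $\X$. Write $P_h$ and $\E_h$ for probability and expectation given $\|X-x\|\le h$. We center the estimator at
\[
r_h(x)=\E_hr(X)=r(x)+\E_h\varphi(\|X-x\|),
\]
and we set, for $a>0$,
\[
\Lambda_n(r,a)=\frac{\log P(|\widehat r_n(x)-r_h(x)|>a)}{nF_x(h)},
\qquad \Lambda_n(a)=\sup_{r\in\Lip}\Lambda_n(r,a).
\]
An empty window leaves (\ref{NW}) undefined and is counted as a deviation. Hence $-1-o(1)\le\Lambda_n(r,a)\le0$, and formula (\ref{cherfi}) corresponds to the limit $-1$.

The function $\log F_x$ is concave. Using right derivatives, define
\[
d(h)=\frac{hF_x'(h)}{F_x(h)},\qquad \omega(h)=\frac{h}{\sqrt{d(h)}}.
\]
The number $d(h)$ plays the role of a dimension. It tends to infinity as $h\to0$, by Lemma \ref{lemd}.

\begin{theorem}\label{thH}
Let $\X$ be a Hilbert space.
\begin{enumerate}
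\item[{\rm(a)}] For every real $t$,
\[
\lim_{h\to0}\ \sup_{r\in\Lip}\ \E_h\exp\Big\{t\,\frac{r(X)-r_h(x)}{\omega(h)}\Big\}=e^{t^2/2}.
\]
\item[{\rm(b)}] Let $Y=r(X)+\sigma_n\varepsilon$, where $\sigma_n\ge0$ and $\varepsilon$ is standard normal and independent of $X$. Then, for every $\lambda>0$,
\[
\lim_{n\to\infty}\Lambda_n\Big(\lambda\sqrt{\omega(h)^2+\sigma_n^2}\Big)=e^{-\lambda^2/2}-1.
\]
\end{enumerate}
Both limits are attained by every linear $r$ of norm one.
\end{theorem}

\begin{remark}
Nothing is assumed about the eigenvalues of $X$, and $x$ need not belong to the Cameron-Martin space. Without noise, {\rm(b)} shows that $\Lambda_n(a_n)\to-1$ if and only if $a_n/\omega(h)\to\infty$. For Brownian motion in $L^2[0,1]$ and a Cameron-Martin point, $-\log F_x(h)\sim1/(8h^2)$, so that $\omega(h)\sim2h^2$ by concavity.
\end{remark}

For a general norm, recall the modulus of convexity
\[
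\delta(\epsilon)=\inf\{1-\|y+z\|/2:\ \|y\|,\|z\|\le1,\ \|y-z\|\ge\epsilon\},\qquad 0<\epsilon\le2.
\]
The norm is uniformly convex if $\delta>0$, and of power type $q$ if $\delta(\epsilon)\ge c\epsilon^q$ for some $c>0$. Let $q(\X)\in[2,\infty]$ be the infimum of the power types of the equivalent norms. By Enflo (1972) and Pisier (1975), $\X$ is superreflexive if and only if it has an equivalent uniformly convex norm, and if and only if $q(\X)<\infty$. Pisier also identified $q(\X)$ with the martingale cotype index.

\begin{theorem}\label{thUC}
If the norm is uniformly convex, then $\Lambda_n(\lambda h)\to-1$ for every $\lambda>0$. If it is of power type $q$, then $\Lambda_n(a_n)\to-1$ whenever $a_nd(h)^{1/q}/h\to\infty$.
\end{theorem}

Both assertions have a converse.

\begin{theorem}\label{thC}
\begin{enumerate}
\item[{\rm(a)}] If $\X$ is not superreflexive, there are $X$, $x$ and $(h_n)$ satisfying {\rm(A.2)--(A.3)}, and an operator $r\in\Lip$, such that for $0<\lambda<1$,
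\begin{equation}\label{dimone}
\lim_{n\to\infty}\Lambda_n(r,\lambda h)=\inf_{t>0}\Big\{e^{-t\lambda}\frac{\sinh t}{t}\Big\}-1>-1.
\end{equation}
\item[{\rm(b)}] For every $\X$ and every $\alpha>1/q(\X)$, there are $X$, $x$ and $(h_n)$ satisfying {\rm(A.2)--(A.3)} such that $\Lambda_n(h\,d(h)^{-\alpha})\to0$.
\end{enumerate}
\end{theorem}

Theorem \ref{thC} applies to each equivalent norm, so the two theorems combine as follows. Here ``always'' means for all $X$, $x$ and $(h_n)$ satisfying (A.2)--(A.3).

\begin{corollary}\label{cor}
There is an equivalent norm for which $\Lambda_n(\lambda h)\to-1$ always holds, for all $\lambda>0$, if and only if $\X$ is superreflexive. In that case, $1/q(\X)$ is the supremum of the exponents $\alpha$ such that, in some equivalent norm, $\Lambda_n(h\,d(h)^{-\alpha})\to-1$ always holds.
\end{corollary}

\begin{remark}
\begin{itemize}
\item[(i)] The limit (\ref{dimone}) is the one obtained for a real covariate, $r(z)=z$ and the uniform kernel. Thus the estimator can behave as in dimension one although $d(h)\to\infty$.
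\item[(ii)] Renorming cannot be avoided in Corollary \ref{cor}. In $\mathbb R\oplus_\infty\ell_2$, with independent components, the first coordinate satisfies (\ref{dimone}).
\item[(iii)] The points in Theorem \ref{thC} come from a category argument. We do not claim that they lie in the Cameron-Martin space.
\end{itemize}
\end{remark}

Finally, let $X$ be fractional Brownian motion of index $H\in(0,1)$. We regard it in $L^p[0,1]$ for $1<p<\infty$, and in the space of continuous functions vanishing at $0$ for $p=\infty$. We consider points at which
\begin{equation}\label{sb}
-\log F_x(h)=O(h^{-1/H}).
\end{equation}
This holds at $x=0$ (Monrad and Rootz\'en, 1995). It therefore holds at all Cameron-Martin points, and at almost every path by Theorem 2.1 of Dereich and Lifshits (2005).

\begin{theorem}\label{thF}
Assume (\ref{sb}) and put $\gamma=1+1/(H\max\{p,2\})$. Then
\[
\lim_{n\to\infty}\Lambda_n(a_n)=
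\begin{cases}-1&\text{if }a_n/h^\gamma\to\infty,\\ 0&\text{if }a_n/h^\gamma\to0.\end{cases}
\]
\end{theorem}

\section{Proofs}
\subsection{Preliminary lemmas}
Gaussian measures are log-concave (Borell, 1974): for Borel sets with $C\supset tA+(1-t)B$ and $0<t<1$,
\begin{equation}\label{borell}
P(X\in C)\ge P(X\in A)^tP(X\in B)^{1-t}.
\end{equation}
This property passes to restrictions to convex sets and to linear images. It shows that $\log F_x$ is concave, whence
\begin{equation}\label{tangent}
F_x(uh)\le e^{(u-1)d(h)}F_x(h),\qquad u>0.
\end{equation}

Let $V\subset\X$ be a subspace of dimension $N\ge1$, with volume normalized so that its unit ball has volume one. Put
\[
|z|_V={\rm dist}(z,V),\qquad A_V(z,\rho)={\rm vol}\{y\in V:\|y+z\|\le\rho\},
\]
and $\Phi_V(z)=-\log A_V(z,1)$. These depend only on the class of $z$ in $\X/V$. If $C$ is the set measured by $A_V(z,\rho)$, then $(C-C)/2$ lies in the ball of radius $\rho$ of $V$. Hence $C+(C-C)/2$ lies in the set measured by $A_V(z,2\rho)$. Also, if $|z|_V<\rho$, then $C$ contains a ball of radius $\rho-|z|_V$. By the Brunn-Minkowski inequality, $\Phi_V$ is convex and
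\begin{align}
A_V(z,2\rho)&\ge2^NA_V(z,\rho),\label{double}\\
0\le\Phi_V(z)&\le-N\log(1-|z|_V)\qquad\text{if }|z|_V<1.\label{Phi}
\end{align}

\begin{lemma}\label{lemd}
As $h\to0$, $d(h)\to\infty$ and $\|X-x\|/h\to1$ in $P_h$-probability.
\end{lemma}
\noindent{\it Proof.} Choose $\xi_1,\dots,\xi_N\in\X^*$ such that the $\xi_j(X)$ are independent standard normal variables. Then $\pi z=\sum_j\xi_j(z)\E[\xi_j(X)X]$ is a bounded projection onto an $N$-dimensional space $V$. The vector $\pi X$ is independent of $X-\pi X$ and has a positive continuous density $f$ on $V$. On the window, $\|\pi X-\pi x\|\le\|\pi\|h$. Therefore
\[
F_x(h)\sim f(\pi x)\,\E A_V(X-\pi X-x,h).
\]
By (\ref{tangent}) and (\ref{double}), $d(h)\ge\log(F_x(2h)/F_x(h))\ge N\log2-o(1)$, and $N$ is arbitrary. The second assertion follows from (\ref{tangent}). \hfill$\square$

\begin{lemma}\label{lemLD}
Let $r\in\Lip$ be allowed to depend on $n$. Let $s_n>0$, $\lambda>0$ and $T_n=(Y-r_h(x))/s_n$. Noise is allowed in {\rm(a)} and {\rm(b)}.
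\begin{enumerate}
\item[{\rm(a)}] If $\limsup\E_he^{tT_n}\le M(t)<\infty$ for all real $t$, with $M$ even, then
\[
\limsup\Lambda_n(r,\lambda s_n)\le\inf_{t>0}e^{-t\lambda}M(t)-1.
\]
\item[{\rm(b)}] If $T_n$ converges in law under $P_h$ to $T$, and the $T^{(i)}$ are independent copies of $T$, then for every $j\ge1$,
\[
\liminf\Lambda_n(r,\lambda s_n)\ge P(T^{(1)}+\dots+T^{(j)}>j\lambda)^{1/j}-1.
\]
\item[{\rm(c)}] If $r$ is linear and $a_n^2/{\rm Var}_h\,r(X)\to0$, then $\Lambda_n(r,a_n)\to0$.
\end{enumerate}
\end{lemma}
\noindent{\it Proof.} Put $m=nF_x(h)$ and $W=K(\|X-x\|/h)/K(1)$. The weight $W$ is bounded, and tends to $1$ in $P_h$-probability by Lemma \ref{lemd}.

(a) An upward deviation, or an empty window, implies $\sum_iW_i(T_{n,i}-\lambda)\ge0$. By Markov's inequality, for $t>0$ this has probability at most
\[
\exp\{m(\E_he^{tW(T_n-\lambda)}-1)\}.
\]
The difference $e^{tW(T_n-\lambda)}-e^{t(T_n-\lambda)}$ tends to $0$ in probability and is bounded in $L^2(P_h)$. Its mean therefore tends to $0$. The same argument applies to downward deviations.

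(b) Let $\rho$ be the $j$th root in the statement. If $\rho=0$, use the empty window. Otherwise put $k=j\lfloor\rho m/j\rfloor$. Since $F_x(h)\to0$, Stirling's formula shows that the window contains exactly $k$ observations with probability
\[
\exp\{-m(\rho\log\rho-\rho+1+o(1))\}.
\]
Given this event, split these observations into $k/j$ independent blocks of size $j$. A deviation occurs if $\sum W_i(T_{n,i}-\lambda)>0$ in each block. This has probability at least $(\rho^j-o(1))^{k/j}=\exp\{m(\rho\log\rho+o(1))\}$. Multiplying the two estimates proves (b).

(c) Take $s_n^2={\rm Var}_h\,r(X)$. The $T_n$ are standardized log-concave variables, so their fourth moments are bounded. Every subsequence thus has a further subsequence converging in law to some $T$ of mean $0$ and variance $1$. Along it apply (b), noting that $a_n\le\lambda s_n$ eventually. Let $\lambda\downarrow0$ and then $j\to\infty$. The lower bound tends to $0$, since $P(T^{(1)}+\dots+T^{(j)}>0)\to1/2$. \hfill$\square$

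\medskip
Suppose that $T$ is standard normal, or that $T$ is uniform on $[-1,1]$ and $\lambda<1$. By Cram\'er's theorem, the bound (b) then tends, as $j\to\infty$, to the bound (a) with $M(t)=\E e^{tT}$.

\subsection{Proof of Theorem \ref{thH}}
The idea is to tilt $P_h$ by a Gaussian weight. This creates strong log-concavity, and we show that it leaves the law of $r(X)$ asymptotically unchanged at scale $\omega=\omega(h)$.

Write $Z=X-x=Z'+Z''$, where $Z'$ is the projection of $Z$ on the first $N$ eigenvectors of the covariance. The two parts are independent, and $Z'$ has a positive continuous log-concave density $f$ on $\mathbb R^N$. Let $G(s)=P(\|Z\|^2\le s)$. The function $\log G(s)=\log F_x(\sqrt s)$ is concave. Its right derivative at $h^2$ is $\theta=1/(2\omega^2)$, and $\theta h^2\to\infty$. Put
\[
S=\theta(h^2-\|Z\|^2),\qquad R_h(y)=G(h^2+y/\theta)/G(h^2).
\]

\noindent{\it Step 1. For every real $y$, $R_h(y)\le e^y$ and $R_h(y)\to e^y$.}

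For centered balls, Mas (2009) derived such a limit from exact small ball asymptotics. The following argument works for every center. The inequality follows from concavity. Next, as $s\to0$,
\[
G(s)\sim c_N\,\E(s-\|Z''\|^2)_+^{N/2}.
\]
For $N\ge2$, the right side raised to the power $2/N$ is convex in $s$, by Minkowski's inequality. Consequently
\[
2\le(1+o(1))\big(R_h(y)^{2/N}+R_h(-y)^{2/N}\big).
\]
Hence $\liminf R_h(y)\ge(2-e^{-2y/N})_+^{N/2}$, which tends to $e^y$ as $N\to\infty$.

In particular, $P_h(S\ge y)\le e^{-y}$ for $y\ge0$, and $S$ is asymptotically standard exponential.

\medskip
\noindent{\it Step 2. For fixed $N$, the law of $(Z'/\omega,S)$ under $P_h$ tends to $\mathcal N(0,I_N)\otimes{\rm Exp}(1)$.}

Step 1 also applies to $Z''$. Mark the corresponding objects with a tilde. For a Borel set $D\subset\mathbb R^N$ and $y\ge0$,
\begin{multline*}
P\big(\tilde\theta^{1/2}Z'\in D,\ \tilde\theta(h^2-\|Z\|^2)\ge y\big)\\
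=(f(0)+o(1))\,\tilde\theta^{-N/2}\tilde G(h^2)\int_D\tilde R_h(-y-|z|^2)\,{\rm d}z.
\end{multline*}
By dominated convergence, the integral tends to $e^{-y}\int_De^{-|z|^2}{\rm d}z$. Dividing by the case $D=\mathbb R^N$, $y=0$, we obtain the claim with $\tilde\theta$ in place of $\theta$. Both $S$ and $(\tilde\theta/\theta)S$ are then asymptotically standard exponential. So $\tilde\theta/\theta\to1$, and the claim follows.

\medskip
\noindent{\it Step 3. Lipschitz functions are asymptotically independent of $S$.}

Let $r\in\Lip$ and $c\in\mathbb R$ depend arbitrarily on $h$, and put $T=(r(X)-c)/\omega$. Let $\chi:\mathbb R\to[-1,1]$ be $1$-Lipschitz. We claim that, for $y\ge0$,
\begin{equation}\label{indep}
\E_h[\chi(T)1_{\{S\ge y\}}]-e^{-y}\,\E_h\chi(T)\longrightarrow0.
\end{equation}
Put $U=\theta(h^2-\|Z''\|^2)=S+\theta\|Z'\|^2$. Under $P_h$ and given $Z''$, the density of $Z'$ is within a uniform factor $1+o(1)$ of the uniform density on the ball of radius $\sqrt{U/\theta}$. The event $S\ge y$ corresponds to the concentric ball of radius $\sqrt{(U-y)_+/\theta}$. The homothety from the first ball to the second has Jacobian $(1-y/U)_+^{N/2}$. It moves each point by at most $\omega y\sqrt{2/U}$. After this change of variables, the absolute value of the expression in (\ref{indep}) is at most
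\[
\E_h\big|(1-y/U)_+^{N/2}-e^{-y}\big|+\E_h\min\{2,y\sqrt{2/U}\}+o(1).
\]
By Step 2, $U$ converges in law to a gamma variable $U_N$ of shape $N/2+1$. Moreover $2U_N/N\to1$ in probability as $N\to\infty$. Letting $h\to0$ and then $N\to\infty$ proves (\ref{indep}).

\medskip
\noindent{\it Step 4. Tilting.}

Fix $0<\kappa<1$, and let $Q_h$ have density $e^{\kappa S}/\E_he^{\kappa S}$ with respect to $P_h$. We have
\[
e^{\kappa S}=1+\kappa\int_0^\infty e^{\kappa y}1_{\{S\ge y\}}\,{\rm d}y.
\]
So Step 1, (\ref{indep}) and dominated convergence give
\begin{equation}\label{compare}
P_h\le(1-\kappa)^{-1}Q_h,\qquad \E_{Q_h}\chi(T)-\E_h\chi(T)\to0.
\end{equation}
Under $Q_h$, the density of $Z'$ is proportional to
\[
e^{-\kappa\theta|z|^2}f(z)\,\E\big[e^{-\kappa\theta\|Z''\|^2}1_{\{|z|^2+\|Z''\|^2\le h^2\}}\big].
\]
Up to a constant, the last factor is a Gaussian measure of the section at $z$ of a convex set. It is therefore log-concave in $z$.

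If a probability density on $\mathbb R^N$ is the product of $e^{-b|z|^2/2}$ and a log-concave function, then every $1$-Lipschitz $g$ satisfies $\E e^{t(g-\E g)}\le e^{t^2/(2b)}$ (see Bobkov and Ledoux, 2000). Apply this to $r(x+Z')$ with $b=\kappa/\omega^2$, and let $N\to\infty$ with $h$ fixed. Taking $c=\E_{Q_h}r(X)$, we obtain
\[
\E_{Q_h}T=0,\qquad \E_{Q_h}e^{tT}\le e^{t^2/(2\kappa)}\quad\text{for all }t.
\]
By (\ref{compare}), each exponential moment of $T$ is also bounded under $P_h$. By truncation, the limit in (\ref{compare}) then extends to $\chi(T)=T$ and $\chi(T)=e^{tT}$. Thus $\E_hT\to0$ and
\[
\limsup_{h\to0}\E_he^{t(T-\E_hT)}\le e^{t^2/(2\kappa)}.
\]
Since $T-\E_hT=(r(X)-r_h(x))/\omega$, letting $\kappa\uparrow1$ gives the upper bound in (a).

\medskip
\noindent{\it Step 5. Conclusion.}

Let $r=\langle e,\cdot\rangle$ with $\|e\|=1$, and split $e=e'+e''$ in the same way as $Z$. By Step 2, $\langle e',Z\rangle/\omega$ tends in law to $\mathcal N(0,\|e'\|^2)$. Its centered version is uniformly integrable by Step 4, so its mean tends to $0$. Step 4 also bounds the upper limit of the variance of $\langle e'',Z\rangle/\omega$ by an absolute constant times $\|e''\|^2$. Letting $N\to\infty$, we see that $(r(X)-r_h(x))/\omega$ is asymptotically standard normal. This completes (a).

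For (b), take $s_n^2=\omega^2+\sigma_n^2$ in Lemma \ref{lemLD}, and argue along subsequences on which $\omega/s_n$ converges. Part (a) of the lemma applies to every sequence in $\Lip$, with $M(t)=e^{t^2/2}$. Part (b) applies to each linear $r$ of norm one, with $T$ standard normal. Both bounds give $e^{-\lambda^2/2}-1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thUC}}
Let $r\in\Lip$, and let $b$ be a median of $r(X)$ under $P_h$. Consider the subsets $A=\{r\le b\}$ and $B=\{r\ge b+\epsilon h\}$ of the window, where $0<\epsilon\le2$. They are at distance at least $\epsilon h$, so $(A+B)/2\subset B(x,(1-\delta(\epsilon))h)$. By (\ref{borell}) and (\ref{tangent}), $P_h(A)P_h(B)\le e^{-2d(h)\delta(\epsilon)}$. Applying this to $-r$ as well,
\[
P_h(|r(X)-b|\ge\epsilon h)\le4e^{-2d(h)\delta(\epsilon)}.
\]
For $\epsilon>2$ the left side vanishes.

By Lemma \ref{lemd}, the bounded variable $(r(X)-r_h(x))/h$ thus tends to $0$ in probability, uniformly over $\Lip$. Lemma \ref{lemLD}(a), with $s_n=h$ and $M\equiv1$, gives the first assertion.

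Under power type $q$, the variable $d(h)^{1/q}|r(X)-b|/h$ has tail at most $4e^{-2cy^q}$, where $q\ge2$. So Lemma \ref{lemLD}(a) applies with $s_n=a_n$ and $M\equiv1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thC}}
We look for segments on which $\Phi_V$ is nearly affine, and then build a Gaussian law whose small balls reproduce these segments.

When $|u\pm v|_V<1$, define the gap
\[
\Delta=\tfrac12\{\Phi_V(u+v)+\Phi_V(u-v)\}-\Phi_V(u)\ge0.
\]
A finite dyadic martingale moves at each step from its position $u$ to $u\pm v$ with equal probabilities, where $v$ depends on the past. Suppose that it stays in $\{|z|_V\le1-\eta\}$. Telescoping $\Phi_V$ along it and using (\ref{Phi}), we get
\begin{equation}\label{tele}
\E\sum_{\rm steps}\Delta\le\dim V\cdot\log(1/\eta).
\end{equation}

Call $(V,u,v)$ \emph{admissible} if $1\le\dim V<\infty$, $|u\pm v|_V<1$ and $|v|_V>0$. For each such triple fix $\xi\in\X^*$ of norm one, vanishing on $V$, with $\xi(v)=|v|_V$. Choose $b$ and $b'$ so that the concave function
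\[
L(t)=bt+b'-\Phi_V(u+tv)
\]
vanishes at $\pm1$. Then $L(0)=\Delta$, and concavity gives
\begin{equation}\label{flat}
0\le L\le2\Delta\ \text{ on }[-1,1],\qquad L\le0\ \text{ elsewhere}.
\end{equation}
Also $L(t)=-\infty$ if $|u+tv|_V>1$. Let $\tau$ have density proportional to $e^L$. We call the law of $\xi(u)+\tau|v|_V$ the \emph{profile} of the triple. It is carried by $[-1,1]$. Laws on $[-1,1]$ will be compared in the quadratic Wasserstein distance. This distance metrizes weak convergence and dominates the difference of the standard deviations.

\begin{lemma}\label{lemB}
Let $\mathcal T_k$, $k\ge1$, be classes of admissible triples. Suppose that, for every $k$ and every finite-dimensional $V_0\subset\X$, some triple in $\mathcal T_k$ has $V\supset V_0$. Then there are $X$ and $x$ satisfying {\rm(A.2)}, triples $(V_k,u_k,v_k)\in\mathcal T_k$ with functionals $\xi_k$, and radii $\rho_k<1/k$, such that
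\begin{enumerate}
\item[{\rm(i)}] $F_x(2\rho_k)>e^{(\dim V_k)/2}F_x(\rho_k)>0$;
\item[{\rm(ii)}] the law of $\xi_k(X-x)/\rho_k$ under $P_{\rho_k}$ is at distance less than $|v_k|_{V_k}/k$ from the profile of the $k$th triple.
\end{enumerate}
\end{lemma}
\noindent{\it Proof.} To a parameter $(x,(e_j))$ in the Banach space $\X\times\ell_1(\X)$ associate $X=\sum_jg_je_j$, with independent standard normal $g_j$. The law of $X-x$ is weakly continuous in the parameter. The support of $X$ is the closed span of the $e_j$. For a given open ball, the parameters for which this span meets the ball form a dense open set. By separability, (A.2) holds on a residual set.

Let $O_k$ be the set of parameters for which (i) and (ii) hold with some triple in $\mathcal T_k$ and some radius less than $1/k$. By Baire's theorem, it suffices to show that $O_k$ has dense interior.

Any nonempty open set contains a parameter with finitely many nonzero $e_j$. Take $(V,u,v)\in\mathcal T_k$ such that $V$ contains $x$ and these $e_j$, and put $N=\dim V$. After appending finitely many small vectors, we may assume that the $e_j$ span $V$. Then $X-x$ has a positive continuous density on $V$.

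For $\beta,\rho>0$, append the vector $\rho\beta v$ and replace $x$ by $x^*=x-\rho(u+b\beta^2v)$. The new variable $X^*$ satisfies
\[
X^*-x^*=(X-x)+\rho(u+wv),
\]
where $w\sim\mathcal N(b\beta^2,\beta^2)$ is independent of $X$. In particular, $\xi(X^*-x^*)/\rho=\xi(u)+w|v|_V$.

The event $\|X^*-x^*\|\le2\rho$ confines $w$ to a fixed bounded interval, and hence forces $\|X-x\|=O(\rho)$. Therefore, for $i=1,2$ and as $\rho\to0$,
\[
P(w\in{\rm d}t,\ \|X^*-x^*\|\le i\rho)=(c+o(1))\rho^NA_V(u+tv,i)\,e^{bt-t^2/(2\beta^2)}\,{\rm d}t,
\]
uniformly in $t$, with $c>0$ independent of $i$. By (\ref{double}), the ratio of the two ball probabilities is at least $2^N-o(1)>e^{N/2}$. The law of $w$ given the smaller ball tends to the law with density proportional to $e^{L(t)-t^2/(2\beta^2)}$.

Choose first $\beta$ large and then $\rho$ small. The new parameter then lies in $O_k$ and in the given open set. It remains to see that it is interior to $O_k$. The vector $X^*-x^*$ has a density on the affine space $\rho u+V+\mathbb Rv$, which meets the open ball of radius $\rho$. So the spheres of radii $\rho$ and $2\rho$ are null sets. By weak continuity, the strict inequalities (i) and (ii) persist for nearby parameters. \hfill$\square$

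\medskip
In both applications we take $h_n=\rho_{k(n)}$, where $k(n)\to\infty$ slowly enough for (A.3) to hold.

\medskip
\noindent(a) Let $\mathcal T_k$ consist of the admissible triples with $\Delta\le1/k$ and $|v|_V\ge1-1/k$. To check the hypothesis of Lemma \ref{lemB}, fix a finite-dimensional $V\ne\{0\}$. The quotient $\X/V$ is not superreflexive.

We use the fact that $J$-convex spaces are superreflexive (James and Sch\"affer, 1972; see Pisier, 2016, Chapter 11). Explicitly, for every $l$ and every $\eta>0$, the unit ball of a non-superreflexive space contains $z_1,\dots,z_l$ with
\[
\|z_1+\dots+z_i-z_{i+1}-\dots-z_l\|\ge l-\eta,\qquad1\le i<l.
\]
Take $l=2^m$. The averages of the $z_i$ over dyadic blocks form a dyadic martingale with $m$ steps. By the triangle inequality, all its increments have norm at least $1-\eta$. Multiply this martingale by $1-\eta$. By (\ref{tele}), some step has $\Delta\le m^{-1}\dim V\log(1/\eta)$, and it has $|v|_V\ge(1-\eta)^2$. Choosing $\eta$ small and then $m$ large gives a triple in $\mathcal T_k$.

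By (\ref{flat}), the profile of a triple in $\mathcal T_k$ has density proportional to a function that is at most $e^{2/k}$ on $[-1,1]$, and at least $1$ on a subinterval of length $2-2/k$. So Lemma \ref{lemB} gives $X$ and $x$ for which the law of $\xi_k(X-x)/\rho_k$ under $P_{\rho_k}$ tends to the uniform law on $[-1,1]$.

Pass to a subsequence and relabel it so that $\rho_{k+1}\le\rho_k/(4k)$. On the shell $D_k=\{\rho_k/2\le\|z-x\|\le\rho_k\}$ put
\[
r(z)=(1-1/k)\,\xi_k(z-x).
\]
If $z\in D_k$ and $z'\in D_j$ with $j>k$, then $2\|z'-x\|\le\|z-x\|/k$. Hence
\[
|r(z)-r(z')|\le(1-1/k)\|z-x\|+\|z'-x\|\le\|z-x\|-\|z'-x\|\le\|z-z'\|.
\]
So $r$ is $1$-Lipschitz on $\bigcup_kD_k$, and it extends to an element of $\Lip$. By Lemma \ref{lemd}, $P_{\rho_k}(X\in D_k)\to1$. The bounded variables $(r(X)-r_h(x))/h$ are therefore asymptotically uniform on $[-1,1]$, and Lemma \ref{lemLD} gives (\ref{dimone}).

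\medskip
\noindent(b) Fix $q$ with $1/\alpha<q<q(\X)$. Let $\mathcal T_k$ consist of the admissible triples with $\Delta\le1$ and $|v|_V\ge k(\dim V)^{-\alpha}$. Suppose that the hypothesis of Lemma \ref{lemB} fails for some $k$ and $V_0$. We shall construct an equivalent norm of power type $q$ on $\X/V_0$. The passage from martingale bounds to a norm follows the scheme of Enflo (1972) and Pisier (1975).

Let $D$ be the closed ball of radius $1/2$ in $\X/V_0$, whose norm we write $|\cdot|$. For $z\in D$ and $0<\epsilon\le1/2$, consider the finite dyadic martingales in $D$ that start at $z$. Let $\Psi_\epsilon(z)$ be the supremum, over these martingales, of the expected number of steps with $|v|\ge\epsilon$.

Fix one such martingale. Each of its finitely many increments has a norming functional, which we regard as an element of $\X^*$ vanishing on $V_0$. In the common kernel of these functionals choose $V\supset V_0$ of dimension $\dim V_0+\lceil(k/\epsilon)^{1/\alpha}\rceil$. Then $|v|_V=|v|$ for all increments. A step with $|v|\ge\epsilon$ must have $\Delta>1$, since otherwise it would give a triple in $\mathcal T_k$. By (\ref{tele}), the expected number of such steps is at most $\dim V\log2$. Consequently
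\[
0\le\Psi_\epsilon\le C\epsilon^{-1/\alpha}.
\]
Joining two martingales by an initial step shows that, for $u\pm v\in D$,
\[
\Psi_\epsilon(u)\ge\tfrac12\{\Psi_\epsilon(u+v)+\Psi_\epsilon(u-v)\}+1_{\{|v|\ge\epsilon\}}.
\]
Since $q>1/\alpha$, the function
\[
\Theta(z)=\sum_{j\ge1}2^{-jq}\{\Psi_{2^{-j}}(0)-\Psi_{2^{-j}}(z)\}
\]
is bounded on $D$. It is even, vanishes at $0$ and satisfies
\begin{equation}\label{Theta}
\tfrac12\{\Theta(u+v)+\Theta(u-v)\}-\Theta(u)\ge(|v|/2)^q.
\end{equation}
Being bounded and midpoint convex, $\Theta$ is convex and Lipschitz on the ball of radius $3/8$. Taking $u=0$ gives $\Theta(z)\ge(|z|/2)^q$. So $D'=\{\Theta\le8^{-q}\}$ is a closed symmetric convex neighborhood of $0$, contained in the ball of radius $1/4$.

For $y,z\in D'$, (\ref{Theta}) and the Lipschitz bound show that $D'$ contains the ball of center $(y+z)/2$ and radius $c|y-z|^q$, with a fixed $c>0$. The gauge of $D'$ is thus an equivalent norm of power type $q$ on $\X/V_0$. This forces $q\ge2$. The $\ell_q$-sum of this norm and a Euclidean norm on $V_0$ then gives an equivalent norm of power type $q$ on $\X$, contrary to $q<q(\X)$.

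Lemma \ref{lemB} therefore applies. By (i) and (\ref{tangent}), $\dim V_k\le2d(\rho_k)$. By (\ref{flat}), the density of $\tau$ is at most $e^2/2$, so its standard deviation is at least an absolute constant $c_0>0$. By (ii), for large $k$,
\[
\{{\rm Var}_{\rho_k}\,\xi_k(X)\}^{1/2}\ge(c_0-1/k)\,\rho_k|v_k|_{V_k}\ge(c_0k-1)\,\rho_k\,(2d(\rho_k))^{-\alpha}.
\]
Lemma \ref{lemLD}(c) completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thF}}
Below, $c$ and $C$ are positive constants that may change from line to line. Split $[0,1]$ into $J$ equal intervals, and let $m_j(z)$ be the mean of $z$ on the $j$th one.

In the moving average representation of $X(t)$, the kernel is a constant multiple of $(t-s)^{H-1/2}$ for $0\le s<t$. The white noise on the $j$th interval therefore contributes to $m_j(X)$ a term of variance $cJ^{-2H}$. This term is independent of the rest of $m_j(X)$ and of the earlier means. It follows that $(m_j(X))_{j\le J}$ has a density bounded by $(CJ^H)^J$.

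On the window we have $\sum_j|m_j(X-x)|\le Jh$. This defines a set of volume $(2Jh)^J/J!\le(2eh)^J$, so $F_x(h)\le(ChJ^H)^J$. Taking for $J$ the integer part of a small multiple of $h^{-1/H}$ gives $-\log F_x(h)\ge ch^{-1/H}$ for small $h$. Together with (\ref{sb}) and (\ref{tangent}), this yields, for a large fixed $u$,
\[
d(h)\ge\frac{\log F_x(uh)-\log F_x(h)}{u-1}\ge ch^{-1/H}.
\]
For $1<p<\infty$, the norm of $L^p$ has power type $\max\{p,2\}$ (Hanner, 1956). Theorem \ref{thUC} then gives the first limit. For $p=\infty$ we have $\gamma=1$, and it suffices to note that $|\widehat r_n(x)-r_h(x)|\le2h$ when the window is not empty.

For the second limit take $J=\lceil h^{-1/H}\rceil$. By (\ref{sb}), the density of $(m_j(X))_{j\le J}$ under $P_h$ is still bounded by $(CJ^H)^J$. Put $s^2=J^{-1}\sum_j{\rm Var}_h\,m_j(X)$. The differential entropy of this vector lies between $-J\log(CJ^H)$ and $(J/2)\log(2\pi es^2)$. Hence $s\ge ch$.

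If $p\ge2$, each functional $J^{-1/p}m_j$ has norm at most one. One of them has standard deviation at least $J^{-1/p}s$ under $P_h$. If $p\le2$, each functional $J^{-1}\sum_j\pm m_j$ has norm at most one. Averaging the variance over the signs, we find one with standard deviation at least $J^{-1/2}s$. In both cases the standard deviation is at least $ch^\gamma$, and Lemma \ref{lemLD}(c) applies. \hfill$\square$

\section*{References}
{\small
\begin{description}
\item Arias-de-Reyna, J., Ball, K. and Villa, R. (1998). Concentration of the distances in finite dimensional normed spaces. {\it Mathematika} 45, 245--252.
\item Bobkov, S. G. and Ledoux, M. (2000). From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. {\it Geom. Funct. Anal.} 10, 1028--1052.
\item Bobkov, S. G., Nayar, P. and Tetali, P. (2015). Concentration properties of restricted measures with applications to non-Lipschitz functions. arXiv:1506.06174.
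\item Borell, C. (1974). Convex measures on locally convex spaces. {\it Ark. Mat.} 12, 239--252.
\item Cherfi, M. (2009). Large deviations theorems in nonparametric regression on functional data. arXiv:0902.3137.
\item Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. {\it Ann. Probab.} 33, 1397--1421.
\item Enflo, P. (1972). Banach spaces which can be given an equivalent uniformly convex norm. {\it Israel J. Math.} 13, 281--288.
\item Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. {\it Aust. N. Z. J. Stat.} 49, 267--286.
\item Ferraty, F. and Vieu, P. (2006). {\it Nonparametric Functional Data Analysis}. Springer.
\item Gromov, M. and Milman, V. D. (1987). Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. {\it Compositio Math.} 62, 263--282.
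\item Hanner, O. (1956). On the uniform convexity of $L^p$ and $l^p$. {\it Ark. Mat.} 3, 239--244.
\item James, R. C. and Sch\"affer, J. J. (1972). Super-reflexivity and the girth of spheres. {\it Israel J. Math.} 11, 398--404.
\item Louani, D. and Ould Maouloud, S. M. (2011). Large deviation results for the nonparametric regression function estimator on functional data. arXiv:1111.5989.
\item Mas, A. (2009). Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data. arXiv:0901.0264.
\item Monrad, D. and Rootz\'en, H. (1995). Small values of Gaussian processes and functional laws of the iterated logarithm. {\it Probab. Theory Related Fields} 101, 173--192.
\item Pisier, G. (1975). Martingales with values in uniformly convex spaces. {\it Israel J. Math.} 20, 326--350.
\item Pisier, G. (2016). {\it Martingales in Banach Spaces}. Cambridge University Press.
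\end{description}}
\end{document}
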